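# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR FREES'S DENSITY ESTIMATE UNDER A UNIFORM MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: U-statistics, kernel density estimation, Efron–Stein inequality, jackknife.

## ABSTRACT

Frees proposed a kernel estimate of the density of a symmetric function of two or more independent, identically distributed observations. He stated that it is asymptotically normal at the parametric rate, under conditions on the kernel, the bandwidth, the bias, and a moment of order $2+\delta$ of a conditional density.

We give a short proof of this theorem when that moment is bounded uniformly in the argument of the density. A locally uniform bound suffices if the kernel $w$ satisfies $yw(y)\to0$ at infinity. One variance inequality replaces the Hoeffding decomposition, the count of overlapping subsets and the central limit theorem for triangular arrays. We also show by example that the statement is false if the moment is only finite at each point. Under this weaker reading, we give a necessary and sufficient condition for the conclusion, provided the negative part of the kernel has a monotone integrable bound.

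# 1. INTRODUCTION AND BACKGROUND

## 1.1 Introduction

The total of several insurance claims and the distance between two trees are each functions of more than one observation. Frees (1993, 1994) discovered that the density of such a function can often be estimated with error of order $n^{-1/2}$, with no parametric model.

This paper explains that rate by a direct argument. The terms of the estimate that contain a given observation form a kernel estimate of a conditional density. We show that if this smaller estimate is consistent in mean square, at any rate whatever, then the centered full estimate is asymptotically normal at rate $n^{1/2}$.

## 1.2 Background on Earlier Proofs

The earlier proofs known to us start from the projection of Hoeffding (1948). Frees (1993) forms a degenerate remainder and bounds its variance by classifying pairs of subsets according to their overlap. He then appeals to a central limit theorem for triangular arrays, omitting the details. For U-statistics of degree two, the projection step is also Lemma 3.1 of Powell, Stock and Stoker (1989).

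Schick and Wefelmeyer (2004), for sums, and Giné and Mason (2007), for general functions, obtained functional limit theorems. The latter is the closest later work. It discards the higher Hoeffding terms, removes the smoothing from the linear term, and applies a limit theorem to the unsmoothed sum. Its pointwise result, Corollary 1, concerns indicator kernels and assumes asymptotic equicontinuity. We use the same unsmoothed sum, but reach it in one step.

Our tool is the inequality of Efron and Stein (1981) and Steele (1986). We include its brief martingale proof, which goes back to Rhee and Talagrand (1986); see Boucheron, Lugosi and Massart (2013, Section 3.1). Applying such an inequality to a statistic minus its linear approximation is a known device, used for cross-validation by Bayle, Bayle, Janson and Mackey (2020). The averages over terms containing one observation are due to Sen (1960).

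## 1.3 The Estimate and the Limit Theorem

Let $X,X_1,X_2,\ldots$ be independent and identically distributed. Let $g$ be a real, symmetric, measurable function of $m>1$ arguments, and put

$$H(s)=P(g(X_1,\ldots,X_m)\le s),\qquad H_1(x,s)=P(g(x,X_2,\ldots,X_m)\le s).$$

Fix a point $t$ where $h(t)=H'(t)$ exists. Given a kernel $w$ and bandwidths $b_n>0$, the estimate is

$$h_n(t)=\binom nm^{-1}\sum_{i_1<\cdots<i_m\le n}k_n(X_{i_1},\ldots,X_{i_m}),\qquad k_n=\frac1{b_n}\,w\Big(\frac{t-g}{b_n}\Big).\tag{1.1}$$

Its bias is $B_n(t)=Eh_n(t)-h(t)$. We collect the hypotheses of the Theorem in Section 3 of Frees (1993), the version referred to throughout, and make its conventions explicit.

*Assumption* F.

(a) The kernel $w$ is integrable, has bounded variation and vanishes at infinity, and $\int w=1$.

(b) $b_n\to0$, $nb_n\to\infty$ and $n^{1/2}B_n(t)\to B$.

(c) For almost every $x$, $H_1(x,\cdot)$ has a density $h_1(x,\cdot)$ and has derivative $h_1(x,t)$ at $t$. We take $h_1$ jointly measurable.

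(d) $E\,h_1(X,t)^{2+\delta}<\infty$ for some $\delta>0$.

The conclusion of that theorem is

$$n^{1/2}(h_n(t)-h(t))\to_D N(B,\sigma^2),\qquad \sigma^2=m^2\big(E\,h_1(X,t)^2-h(t)^2\big).\tag{1.2}$$

Condition (d) can be read as a bound that is uniform in $t$, or as finiteness point by point. Frees's own illustration supplies a uniform bound. Under that reading, Theorem 1 proves (1.2) for every $m$, kernel and bandwidth that he allows. Under the literal, pointwise reading, **the statement is false**, as Section 2.2 shows. Theorem 2 identifies and proves all the cases in which it remains true, subject to a mild bound on the negative part of $w$.

Section 2 contains the examples, Section 3 the results, and Section 4 some closing remarks. The proofs are in the Appendix.

# 2. MOTIVATING EXAMPLES

## 2.1 Sums of Claims and Interpoint Distances

Let $X$ have density $f$ and take $g=x_1+\cdots+x_m$. Then $h_1(x,s)=f^{*(m-1)}(s-x)$. Frees verifies (d) by requiring this convolution to be bounded. Every moment of $h_1(X,s)$ is then bounded uniformly in $s$.

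Next let $X$ have a planar density bounded by $M$, and take $g=|x_1-x_2|$. The area of an annulus gives $h_1(x,s)\le2\pi M|s|$. The moments are therefore bounded on bounded intervals. They are bounded on the whole line if $X$ lies in the unit square.

## 2.2 Finite Moments with a Slower Rate

Schick and Wefelmeyer (2009) found slower rates for sums of squares, where an integrability condition fails. In the following example, every moment of $h_1(X,s)$ is finite at every $s$.

Let $m=2$ and $X=(R,U)$. Here $R$ has density $\frac32r^{1/2}$ on $(0,1)$, and $U$ is independent of $R$ and uniform on $(0,1)$. Take a continuous probability density $\varphi$ vanishing outside $[1,2]$, and put $\varphi_r(s)=r^{-1}\varphi(s/r)$. The density $a(s)=E\varphi_R(s)$ is zero for $s\le0$, and

$$a(s)=\tfrac32s^{1/2}\int_s^\infty z^{-3/2}\varphi(z)\,dz,\qquad s>0.$$

Thus $a$ is continuous with $a(0)=0$, and we may choose a continuous probability density $\rho$ equal to $1-2a$ near zero.

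Define $g(x_1,x_2)$ as the quantile of order $u_1+u_2$ (mod 1) of the density $(\varphi_{r_1}+\varphi_{r_2}+\rho)/3$, with $g=0$ when the order is zero. This function is symmetric. Given $X_1$ and $R_2$, the order is uniformly distributed, so

$$h_1(x,s)=\frac{\varphi_r(s)+a(s)+\rho(s)}3,\qquad h(s)=\frac{2a(s)+\rho(s)}3.\tag{2.1}$$

Both are continuous in $s$. For each $s$, $h_1(x,s)$ is bounded in $x$, since $\varphi_r(s)$ is zero for $s\le0$ and at most $2s^{-1}\sup\varphi$ for $s>0$.

Take $t=0$, $w(y)=\frac12I(-1<y\le1)$ and $b_n=n^{-1/3}$. Since $h=1/3$ near zero, the bias vanishes for large $n$. Hence Assumption F holds with $B=0$. Also $h_1(x,0)=1/3$, so $\sigma^2=0$. Nevertheless, the Appendix shows that

$$\frac{n^{1/2}(h_n(0)-h(0))}{2\tau_n}\to_D N(0,1),\qquad\text{with }\tau_n\text{ of exact order }n^{1/12}.\tag{2.2}$$

The left side of (1.2) is not even bounded in probability.

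# 3. PROPERTIES OF THE KERNEL ESTIMATE

We first state a finite sample bound. Let $h_{n,i}(t)$ be the average of those terms $k_n(X_{i_1},\ldots,X_{i_m})$ that contain $X_i$. Its conditional mean given $X_i=x$ is

$$q_n(x)=E\,k_n(x,X_2,\ldots,X_m)=\int w(y)\,h_1(x,t-b_ny)\,dy.$$

We write $Ek_n^2$ for $E\,k_n(X_1,\ldots,X_m)^2$.

**Lemma.** Let $n\ge m>1$ and let $w$ be bounded. For every function $u$ with $Eu(X)^2<\infty$,

$$\begin{aligned}\frac n{m^2}\operatorname{Var}\Big(h_n(t)-\frac mn\sum_{i=1}^nu(X_i)\Big)&\le E\big(h_{n,1}(t)-u(X_1)\big)^2\\&\le E\big(q_n(X)-u(X)\big)^2+\frac{(m-1)^2}{n-1}\,Ek_n^2.\end{aligned}\tag{3.1}$$

*Remarks:* The function $u$ need not be a projection, so we may take $u=h_1(\cdot,t)$ from the start. The middle term is then the mean square error of a kernel estimate of $h_1(X_1,t)$. The last line is its squared bias plus a bound on its variance. These two quantities need only tend to zero.

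*Assumption* U. There is an open interval $J$ containing $t$ such that

$$\sup_{s\in J}E\,h_1(X,s)^{2+\delta}<\infty,$$

and either $J$ is the whole line or $yw(y)\to0$ as $|y|\to\infty$.

The last alternative is the tail condition of Parzen (1962).

**Theorem 1.** Assume F and U. Then (1.2) holds. Moreover,

$$n\,E\Big(h_n(t)-Eh_n(t)-\frac mn\sum_{i=1}^n\big(h_1(X_i,t)-h(t)\big)\Big)^2\to0.\tag{3.2}$$

*Remarks on the Assumptions:* No continuity of $h$ or $h_1$ is required, and $\sigma^2=0$ is allowed. The proof does not use bounded variation. In F(a), it is enough that $w$ be bounded and integrable with $\int w=1$.

*Remarks on Confidence Intervals:* Frees's jackknife statistic is

$$s_n^2=\frac1n\sum_{i=1}^n(h_{n,i}(t)-h_n(t))^2.$$

It is built from the same averages as the Lemma, so its consistency needs no separate moment calculation.

**Corollary.** Assume F and U. Then $nE(h_n(t)-h(t))^2\to B^2+\sigma^2$, and $m^2s_n^2\to\sigma^2$ in probability.

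*The Pointwise Moment Condition:* The Lemma also settles what happens without U, for the following class of kernels.

*Assumption* K. We have $w(y)\ge-W(|y|)$ for some bounded, nonincreasing, integrable function $W\ge0$ on $[0,\infty)$.

Among kernels satisfying F(a), this includes all nonnegative ones, all compactly supported ones, and all that are $O(|y|^{-1-\epsilon})$ for some $\epsilon>0$.

**Theorem 2.** Assume F and K. Then (1.2) holds if and only if there are functions $u_n$ such that

$$E\big(u_n(X)-h_1(X,t)\big)^2\to0,\quad nP\big(u_n(X)\ne q_n(X)\big)\to0,\quad n^{1/2}E\big(u_n(X)-q_n(X)\big)\to0.\tag{3.3}$$

Thus the mean square convergence of $q_n$ on which Theorem 1 rests is also necessary, up to a change that the sample is unlikely to meet and that barely moves the mean.

# 4. SUMMARY AND CONCLUDING REMARKS

The proof of Theorem 1 has three ingredients: one variance inequality used twice, approximation of $w$ by step functions, and the classical central limit theorem. It constructs no degenerate kernel, computes no covariance between overlapping terms, and checks no Lindeberg or Lyapunov condition. The only counting fact needed is that a given index belongs to a fraction $m/n$ of the subsets of size $m$.

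Section 2.2 shows that something beyond pointwise finiteness of the moment is required. For kernels satisfying K, condition (3.3) is exactly what is required. For other kernels Theorem 1 still applies, but we claim no converse.

# APPENDIX A. PROOF OF THE MAIN THEOREM

Write $\psi(x)=h_1(x,t)$ and $\|Y\|_p=(E|Y|^p)^{1/p}$.

PROOF OF LEMMA: Let $Z,D_1,\ldots,D_n$ be square integrable functions of $X_1,\ldots,X_n$ such that $Z-D_i$ does not involve $X_i$. The operators

$$P_i=E(\,\cdot\mid X_1,\ldots,X_i)-E(\,\cdot\mid X_1,\ldots,X_{i-1})$$

are mutually orthogonal projections, and $\sum_iP_iZ=Z-EZ$. By independence, $P_i(Z-D_i)=0$. This gives the Efron–Stein inequality

$$\operatorname{Var}Z=\sum_i\|P_iD_i\|_2^2\le\sum_iED_i^2.\tag{A.1}$$

Take $Z=h_n(t)-\frac mn\sum_iu(X_i)$. A fraction $m/n$ of the terms in (1.1) contain $X_i$, so we may take $D_i=\frac mn(h_{n,i}(t)-u(X_i))$. The first inequality of (3.1) follows.

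Now fix $X_1=x$, so that $h_{n,1}(t)$ has mean $q_n(x)$. For $j\ge2$, a fraction $(m-1)/(n-1)$ of its terms contain $X_j$. By the triangle inequality, their contribution $D_j$ satisfies

$$\|D_j\|_2\le\frac{m-1}{n-1}\,\|k_n(x,X_2,\ldots,X_m)\|_2.$$

By (A.1), the conditional variance is at most $(m-1)^2(n-1)^{-1}E\,k_n(x,X_2,\ldots,X_m)^2$. Add $(q_n(x)-u(x))^2$ and integrate over $x$ to obtain the second inequality. ■

PROOF OF THEOREM 1: It is enough to show that

$$\|q_n(X)-\psi(X)\|_2\to0\qquad\text{and}\qquad Ek_n^2=O(1/b_n).\tag{A.2}$$

Indeed, the first part and $B_n(t)\to0$ give $E\psi(X)=\lim Eh_n(t)=h(t)$. Since $nb_n\to\infty$, the Lemma with $u=\psi$ then gives (3.2). The classical central limit theorem for $\sum_i\psi(X_i)$, together with $n^{1/2}B_n(t)\to B$, gives (1.2).

To prove (A.2), let $C=\sup_{s\in J}\|h_1(X,s)\|_{2+\delta}$, and suppose first that $J$ is the whole line. For integrable $v$, put $T_nv=\int v(y)h_1(X,t-b_ny)\,dy$. Minkowski's inequality gives

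$$\|T_nv\|_{2+\delta}\le C\int|v|.\tag{A.3}$$

In particular, $Ek_n^2=b_n^{-1}E\,T_n(w^2)\le Cb_n^{-1}\int w^2$.

If $v$ is the indicator of a bounded interval $(\alpha,\beta)$, then by F(c), almost surely,

$$T_nv=\frac{H_1(X,t-\alpha b_n)-H_1(X,t-\beta b_n)}{b_n}\to\psi(X)\int v.\tag{A.4}$$

The limit extends by linearity to step functions $v$. It also holds in mean square, because (A.3) makes the squares uniformly integrable. Since $q_n(X)=T_nw$ and $\int w=1$, another use of (A.3) yields

$$\limsup_n\|q_n(X)-\psi(X)\|_2\le2C\int|w-v|.$$

Step functions are dense in $L^1$, so (A.2) follows.

If $J$ is not the whole line, insert the factor $I(t-b_ny\in J)$ in the definition of $T_n$. Then (A.3) still holds, and so does (A.4) for large $n$. Choose $\eta>0$ with $(t-\eta,t+\eta)\subset J$. On the omitted event $\{g\notin J\}$,

$$|k_n|\le\epsilon_n:=\eta^{-1}\sup_{|y|\ge\eta/b_n}|yw(y)|\to0.$$

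Hence $|q_n(X)-T_nw|\le\epsilon_n$ and $Ek_n^2\le Cb_n^{-1}\int w^2+\epsilon_n^2$, and (A.2) follows as before. ■

# APPENDIX B. PROOFS OF THE REMAINING PROPERTIES

Nothing below is needed for Theorem 1. Put $\mu_n=Eq_n(X)=Eh_n(t)$.

PROOF OF COROLLARY: By (3.2), $n\operatorname{Var}h_n(t)\to\sigma^2$, which gives the first assertion.

The $h_{n,i}(t)$ have average $h_n(t)$, so $s_n$ is their sample standard deviation. Let $\tilde s_n$ be that of the $\psi(X_i)$. By the triangle inequality, (3.1) and (A.2),

$$E(s_n-\tilde s_n)^2\le E(h_{n,1}(t)-\psi(X_1))^2\to0.$$

The law of large numbers gives $m^2\tilde s_n^2\to\sigma^2$. ■

PROOF OF THEOREM 2: Suppose a distribution function $G$ is differentiable at $t$. Then there is a finite $c_G$ such that $G$ gives mass at most $2c_Gz$ to $[t-z,t+z]$ for every $z>0$. If $V\ge0$ is a nonincreasing function of $|y|$, integrating over its level sets gives

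$$\int b_n^{-1}V\big((t-s)/b_n\big)\,dG(s)\le c_G\int V.\tag{B.1}$$

Take $G=H$ and use $|w(y)|\le w(y)+2W(|y|)$. This gives $E|k_n|\le\mu_n+O(1)=O(1)$. As $w$ is bounded, $Ek_n^2=O(1/b_n)=o(n)$. The Lemma with $u=q_n$ now yields

$$n^{1/2}(h_n(t)-h(t))=B+mn^{-1/2}\sum_{i=1}^n(q_n(X_i)-\mu_n)+o_p(1).\tag{B.2}$$

*Sufficiency.* The last two conditions of (3.3) allow us to replace $q_n(X_i)-\mu_n$ in (B.2) by $u_n(X_i)-Eu_n(X)$. Replacing this in turn by $\psi(X_i)-E\psi(X)$ makes an error of variance at most $m^2E(u_n(X)-\psi(X))^2\to0$. Also $E\psi(X)=\lim Eu_n(X)=h(t)$. The classical central limit theorem gives (1.2).

*Necessity.* We use the following part of the normal convergence criterion (Kallenberg, 2002, Theorem 5.15). Suppose that $\xi_n\to0$ in probability, and that the sum of $n$ independent copies of $\xi_n$ converges in law to $N(0,c)$, where $c\ge0$. Then, with $\xi_n'=\xi_nI(|\xi_n|\le1)$,

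$$nP(|\xi_n|>1)\to0,\qquad nE\xi_n'\to0,\qquad n\operatorname{Var}\xi_n'\to c.$$

Take $\xi_n=n^{-1/2}(q_n(X)-\mu_n)$, for which $E\xi_n^2\le Ek_n^2/n\to0$. By (1.2) and (B.2), the criterion applies with $c=\sigma^2/m^2$.

Let $u_n=q_n$ where $|q_n-\mu_n|\le n^{1/2}$, and $u_n=\mu_n$ elsewhere. Then $u_n(X)=\mu_n+n^{1/2}\xi_n'$. The criterion gives the last two conditions of (3.3), and also

$$Eu_n(X)^2\to\sigma^2/m^2+h(t)^2=E\psi(X)^2.\tag{B.3}$$

We next show that $\liminf q_n(x)\ge\psi(x)$ for every $x$ satisfying F(c). For $L>0$, put $V_L(y)=\min(W(|y|),W(L))$. Since $w$ has bounded variation, it is Riemann integrable on $[-L,L]$. So there is a step function $v_L$, zero outside this interval and at most $w$ inside it, with $\int_{-L}^L(w-v_L)\le1/L$. Then $w\ge v_L-V_L$ everywhere. By (A.4), and (B.1) with $G=H_1(x,\cdot)$,

$$\liminf_nq_n(x)\ge\psi(x)\int v_L-c_G\int V_L.$$

As $L\to\infty$, $\int v_L\to1$ and $\int V_L\to0$, which proves the claim.

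We now suppress the argument $X$. Since $P(u_n\ne q_n)\to0$, the claim shows that $(\psi-u_n)_+\to0$ in probability. This sequence is bounded in $L^2$ by (B.3). By the Cauchy–Schwarz inequality, its product with $\psi$ is uniformly integrable, so $E\psi(\psi-u_n)_+\to0$. Since $\psi\ge0$,

$$E(u_n-\psi)^2\le Eu_n^2-E\psi^2+2E\psi(\psi-u_n)_+\to0.$$

This is the first condition of (3.3). ■

PROOF OF (2.2): The example satisfies F and K, so (B.2) holds with $m=2$ and $B=0$. By (2.1),

$$q_n(x)=c_n+\frac{A_n(r)}{6b_n},\qquad A_n(r)=\int_0^{b_n}\varphi_r(s)\,ds,$$

where $c_n$ does not depend on $x$. We have $I(r\le b_n/2)\le A_n(r)\le I(r\le b_n)$, and $P(R\le r)=r^{3/2}$. Thus $\tau_n^2=\operatorname{Var}q_n(X)$ satisfies

$$(b_n/2)^{3/2}-b_n^3\le36\,b_n^2\tau_n^2\le b_n^{3/2}.$$

It follows that $\tau_n$ has exact order $b_n^{-1/4}=n^{1/12}$. Finally, $|q_n-\mu_n|\le1/(6b_n)=o(n^{1/2}\tau_n)$, so Lindeberg's condition holds and

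$$n^{-1/2}\tau_n^{-1}\sum_{i=1}^n(q_n(X_i)-\mu_n)\to_DN(0,1).$$

Dividing (B.2) by $2\tau_n$ gives (2.2). ■
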